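# Raising the order of Pooled Markov Chains can reverse the Bayesian classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the classifiers derived from Pooled Markov Chains. Given a text $y_{1:T}$, the classifier of order $k$ multiplies posteriors of the class on windows of $k+1$ observations and divides by posteriors on windows of $k$ observations. Order $0$ is Naive Bayes and order $T-1$ is the Bayesian classifier, so one may expect large orders to be nearly optimal. However, this fails even with exact posteriors. For two Pólya urns on which Naive Bayes is asymptotically optimal, all orders $k\to\infty$ with $k\le\sqrt T$ give, in the limit, the opposite of the Bayesian decision. We prove a general expansion that explains this, and we determine exactly which growing orders are consistent for exchangeable texts over a finite alphabet. The threshold is $T$ for arbitrary mixing laws, $T^{2/(2+\beta)}$ for mixing densities of smoothness $\beta\le 2$, and $\sqrt T$ for smoother ones. Below it, the error can be arbitrarily close to one while the Bayesian error is arbitrarily close to zero.

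## 1 Introduction

Probabilistic text classifiers are often ranked by the amount of context they use. Naive Bayes uses none, while its Markov extensions let each word depend on the class and on the $k$ previous words [3]. Azeraf, Monfrini, and Pieczynski [1], [2] call these extensions Pooled Markov Chains (Pooled MCs), and show that their classifiers can be computed from local posteriors alone. For a class $x$ and observations $y_{1:T}$, Proposition 2.1 of [1] gives at order $k$ the classifier $\phi_{k,T}$ that maximizes

$$q_{k,T}(x)=p(x|y_{1:k})\prod_{t=k}^{T-1}\frac{p(x|y_{t-k+1:t+1})}{p(x|y_{t-k+1:t})},\tag{1}$$

with $0/0=0$. Orders $0$, $1$, and $2$ are the Naive Bayes, Pooled MC, and Pooled MC2 of [1]. At order $T-1$, (1) is the true posterior. We ask what happens in between: *does a large order bring (1) close to the Bayesian classifier on long texts, and how large must it be?*

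Experiments in [2], with neural factors trained end to end, show gains up to order 2 and no significant further gain at orders up to 10. On the theoretical side, Naive Bayes can be optimal when its model is false [4], and Bayesian learning of a false model can be inconsistent [5]. These two works do not address growing orders.

The closest mathematical results concern prediction. Komaki [8], [10] and Hartigan [9] expand the Kullback–Leibler risk of a Bayesian predictor with a smooth prior up to order $k^{-2}$, and [11] treats Dirichlet priors. In our setting, their formulas give the mean logarithm of one factor of (1), up to a term common to all classes. The function $V_f$ below comes from these works. We also need the fluctuations of $T-k$ overlapping factors, as well as non-smooth priors. To our knowledge, the resulting reversal and thresholds are new.

We answer the question for exchangeable texts, in which each document has its own word frequencies. This is the assumption behind the usual models of word burstiness [6] and of topics [7]. We obtain an expansion of (1) valid for every relative growth of $k$ and $T$. We then give necessary and sufficient conditions on $k$, at every degree of smoothness.

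As an illustration, take two equiprobable classes, two letters, and $0<b<1/2$. In class 1, the frequency of the first letter follows the law $\mathrm{Beta}(1-b,b)$. In class 2, it follows $\mathrm{Beta}(b,1-b)$. One observation gives the class with probability $1-b$, so the limiting Bayesian error $R^*$ is at most $b$. The error of Naive Bayes tends to $R^*$. Yet we will see that

$$P(\phi_{k,T}\ne x)\longrightarrow 1-R^*\ge 1-b\qquad\text{when }k\to\infty\text{ and }k\le\sqrt T.\tag{2}$$

Section 2 contains the general expansion. Section 3 applies it to Pólya urns, and Section 4 establishes the thresholds. Section 5 discusses Natural Language Processing (NLP), and Section 6 concludes.

## 2 Computing the Pooled Classifier when the Order Grows

Let $x\in\{1,\dots,N\}$ have probabilities $\pi_x>0$, and let $y_t\in\{1,\dots,d\}$, where $N,d\ge2$ are fixed. We denote by $\Theta$ the simplex of laws on $\{1,\dots,d\}$, and by $\Theta^\circ$ its relative interior. Densities are taken with respect to the uniform law on $\Theta$.

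**Definition 2.1.** *A model is "exchangeable" if there is a random $\theta\in\Theta$, with law $\mu_x$ given $x$, such that the $y_t$ are independent with law $\theta$ given $(x,\theta)$. The $\mu_x$ are its "mixing laws".*

**Remark 2.1.** *The posteriors in (1) are always those of the true model, so there is no estimation error. Then $\phi_{k,T}$ is the Bayesian classifier of the stationary Pooled MC of order $k$ that has the same law of $(x,y_{1:k+1})$. Hence any rule built from that law, and exact for Pooled MCs of order $k$, coincides with $\phi_{k,T}$ up to ties.*

Let $R_{k,T}=P(\phi_{k,T}\neq x)$. As $x$ and the observations are independent given $\theta$, we have $R_{k,T}=1-E[p(\phi_{k,T}|\theta)]$. By martingale convergence, $p(x|y_{1:T})\to p(x|\theta)$ almost surely. Thus the Bayesian error tends to $R^*=1-E[\max_x p(x|\theta)]$.

**Definition 2.2.** *A "sequence of orders" is a sequence $k=k_T<T$ tending to infinity with $T$. It is "consistent" for a model if $R_{k,T}\to R^*$.*

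For a string $w$ with vector of letter counts $n$, let $\langle\cdot\rangle_w$ be the expectation over $u\sim\mathrm{Dirichlet}(n+\mathbf 1)$. If each $\mu_x$ has a density $f_x$, then $p(x|w)\propto\pi_x\langle f_x\rangle_w$. With $w_t=y_{t-k+1:t}$, this gives

$$\log q_{k,T}(x)=\kappa(y)+\log\pi_x+S(f_x),\tag{3}$$

where $\kappa(y)$ does not depend on $x$, and

$$S(f)=\log\langle f\rangle_{w_k}+\sum_{t=k}^{T-1}g_t,\qquad g_t=\log\frac{\langle f\rangle_{w_ty_{t+1}}}{\langle f\rangle_{w_t}}.$$

In the rest of this section, $\theta\in\Theta^\circ$ is fixed and all probabilities are conditional on it. Set $\Sigma=\mathrm{diag}(\theta)-\theta\theta^\top$. Draw a window of length $k$ with counts $n$, then $u\sim\mathrm{Dirichlet}(n+\mathbf 1)$, and put

$$m=\frac{n+\mathbf 1}{k+d},\qquad Z=\sqrt k\,(m-\theta),\qquad W=\sqrt k\,(u-m).$$

By the multinomial and Dirichlet central limit theorems, $(Z,W)$ converges in law to a pair of independent $\mathcal N(0,\Sigma)$ vectors. Each moment of $Z$ and $W$ is bounded uniformly in $k$. The same holds for $1/m_i$, since $m_i\ge1/(k+d)$ always, and $m_i\ge\theta_i/2$ except with exponentially small probability.

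For functions satisfying $|\chi(z)|\le C(1+|z|^2)$ with a fixed $C$, define

$$G_k(\chi)=E\Big[\sum_i\frac{Z_iW_i}{\theta_i}\,\chi(Z+W)\Big].$$

The moment bounds show that $G_k(\chi_k)$ is bounded, and that it tends to $0$ if $\chi_k\to0$ locally uniformly. If a fixed $\chi$ has bounded continuous second derivatives, then

$$G_k(\chi)\to E\big[\mathrm{tr}(\Sigma\nabla^2\chi(\xi))\big],\qquad \xi\sim\mathcal N(0,2\Sigma).\tag{4}$$

To see this, pass to the Gaussian limit, integrate by parts once in $Z$ and once in $W$, and use $\Sigma\,\mathrm{diag}(\theta)^{-1}\Sigma=\Sigma$.

Our general result allows the local shape of $f$ to change with the scale.

**Proposition 2.1.** *Let $f$ be a density, continuous and positive at $\theta$. Consider a sequence of pairs $k<T$ with $k\to\infty$. Suppose that, on a fixed neighborhood of $\theta$,*

$$\frac{f(u)}{f(\theta)}=1+\gamma\cdot(u-\theta)+\eta\,\chi\big(\sqrt k\,(u-\theta)\big),\tag{5}$$

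*where $\eta,\gamma,\chi$ may vary along the sequence and satisfy*

$$1/k\le\eta\to0,\qquad|\gamma|^2\le Ck\eta,\qquad|\chi(z)|\le C(1+|z|^2).$$

*Then*

$$S(f)=\log f(\theta)+\frac{T}{k^2}\Big[\frac{\gamma^\top\Sigma\gamma}{2}-\gamma\cdot(\mathbf 1-d\,\theta)\Big]-\frac{T\eta}{k}\,G_k(\chi)+o_P\Big(1+\frac{T\eta}{k}\Big).\tag{6}$$

**Proof.** *Localization.* Choose a closed ball $U\subset\Theta^\circ$ of center $\theta$ and radius $r$ on which (5) holds and $1/2\le f/f(\theta)\le2$. Let $\tilde f$ equal $f$ on $U$ and $f(\theta)$ elsewhere.

Consider a string of length $l\in\{k,k+1\}$ with empirical frequencies $\hat\theta$. Its Dirichlet density at $u$ is $\binom{l+d-1}{d-1}$ times a multinomial probability. By Pinsker's inequality, it is at most $(l+1)^de^{-l|u-\hat\theta|^2/2}$. Thus $\log\langle f\rangle-\log\langle\tilde f\rangle$ is exponentially small when $|\hat\theta-\theta|\le r/2$.

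The opposite event has exponentially small probability. On it, both logarithms are $O(k)$, because the Dirichlet density is at most $(l+1)^d$ everywhere and at least $e^{-O(l)}$ on $U$. Therefore, for some $c>0$,

$$E|S(f)-S(\tilde f)|=O(Te^{-ck})=o(T\eta/k).$$

Outside $U$, the vector $z=\sqrt k(u-\theta)$ satisfies $|z|^2\ge kr^2$, while $|\gamma|/\eta=O(k)$. So $\tilde f$ satisfies (5) on all of $\Theta$, with a larger $C$, after a change of $\chi$ that modifies $G_k(\chi)$ by $o(1)$. Dividing by $f(\theta)$, we may now assume that $f(\theta)=1$, that $1/2\le f\le2$, and that (5) holds everywhere.

*One factor.* We write $O_*(\epsilon)$ for a variable whose $L^p$ norm is $O(\epsilon)$ for every finite $p$. For a window $w$ of length $k$, put $F=\langle f\rangle_w$ and $\delta_i=\langle f\rangle_{wi}-F$. Then

$$\delta_i=\frac{\langle(u_i-m_i)f\rangle_w}{m_i},\qquad m\cdot\delta=0.$$

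The covariance of $u$ given $w$ is $(\mathrm{diag}(m)-mm^\top)/(k+d+1)$. Hence (5) gives, with $\chi$ evaluated at $Z+W$,

$$\delta_i=\ell_i+\frac{\eta}{\sqrt k}\frac{\langle W_i\chi\rangle_w}{m_i},\qquad \ell_i=\frac{\gamma_i-\gamma\cdot m}{k+d+1}=O\big(\sqrt{\eta/k}\big).$$

Also $F=1+\gamma\cdot Z/\sqrt k+O_*(\eta)$, where the middle term is $O_*(\sqrt\eta)$. As $F\ge1/2$, it follows that

$$\frac1F=1-\frac{\gamma\cdot Z}{\sqrt k}+O_*(\eta),\qquad v_i:=\frac{\delta_i}{F}=\ell_i+O_*\Big(\frac{\eta}{\sqrt k}\Big).$$

Since $m\cdot\delta=0$, we have $\theta\cdot v=-Z\cdot\delta/(F\sqrt k)$. Using $\sum_iZ_i=0$ and $1/m_i=1/\theta_i+O_*(k^{-1/2})$, we obtain

$$\theta\cdot v=\theta\cdot\ell+\frac{(\gamma\cdot Z)^2}{k^2}-\frac\eta k\sum_i\frac{Z_i\langle W_i\chi\rangle_w}{\theta_i}+O_*\Big(\frac{\eta^{3/2}}k\Big),$$

$$\sum_i\theta_iv_i^2=\frac{\gamma^\top\Sigma\gamma}{k^2}+O_*\Big(\frac{\eta^{3/2}}k\Big).$$

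Let $y$ be the letter following $w$. As $1+v_y\in[1/4,4]$, the corresponding term of $S(f)$ is

$$g=\log(1+v_y)=v_y-v_y^2/2+O(|v_y|^3).$$

Put $\rho=g-\ell_y$ and $\bar\rho=E[\rho|w]$. The preceding estimates give

$$\rho=O_*(\eta/\sqrt k),\qquad\bar\rho=O_*(\eta/k).\tag{7}$$

Moreover, $E[m]-\theta=(\mathbf 1-d\,\theta)/(k+d)$ and $E(\gamma\cdot Z)^2=\gamma^\top\Sigma\gamma+O(|\gamma|^2/k)$. Therefore

$$E[g]=\frac1{k^2}\Big[\frac{\gamma^\top\Sigma\gamma}2-\gamma\cdot(\mathbf 1-d\,\theta)\Big]-\frac\eta kG_k(\chi)+o\Big(\frac\eta k\Big).\tag{8}$$

In particular, $E[g]=O(\eta/k)$.

*The sum.* We split each $g_t$ into $\rho_t-\bar\rho_t$, $\bar\rho_t$, and the linear term $\ell_y$.

The first terms are martingale differences, so by (7) their sum has variance $O(T\eta^2/k)$. The variables $\bar\rho_t$ and $\bar\rho_s$ are independent when $|t-s|\ge k$, so their sum also has variance $O(Tk\cdot\eta^2/k^2)=O(T\eta^2/k)$.

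The linear terms almost cancel. Up to an additive constant, their sum is

$$\frac1{k+d+1}\sum_{s=1}^T\Big(1_{[s>k]}-\frac{N_s}{k+d}\Big)\gamma_{y_s},$$

where $N_s\le k$ is the number of windows $w_k,\dots,w_{T-1}$ containing position $s$. Each coefficient in parentheses has modulus at most $1$, and it equals $d/(k+d)$ for $k<s\le T-k$. The variance is therefore $O(\eta+T\eta/k^3)$.

Altogether, $\sum_tg_t$ has variance $O(\eta(1+T\eta/k))$, so it equals $(T-k)E[g]+o_P(1+T\eta/k)$. Finally, $kE[g]\to0$, and $\log\langle f\rangle_{w_k}\to0$ in probability. With (8), this proves (6). □

To state the smooth case, let $Lh=\mathrm{tr}(\Sigma\nabla^2h)+(\mathbf 1-d\,\theta)\cdot\nabla h$, which involves only derivatives along $\Theta$, and let

$$V_f=\frac{2L\sqrt f}{\sqrt f}=\frac{Lf}{f}-\frac{\nabla f^\top\Sigma\nabla f}{2f^2}.$$

**Corollary 2.1.** *If $f$ is positive and $C^2$ near $\theta$, then*

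$$S(f)=\log f(\theta)-\frac{T}{k^2}V_f(\theta)+o_P\Big(1+\frac T{k^2}\Big).\tag{9}$$

**Proof.** Take $\eta=1/k$ and $\gamma=\nabla f(\theta)/f(\theta)$. By Taylor's formula, (5) holds with $\chi$ converging locally uniformly to $z^\top\nabla^2f(\theta)z/(2f(\theta))$. By (4), $G_k(\chi)\to\mathrm{tr}(\Sigma\nabla^2f(\theta))/f(\theta)$, and (6) becomes (9). □

**Remark 2.2.** *For $k\gg\sqrt T$, the classifier asymptotically maximizes $\pi_xf_x(\theta)$, as the Bayesian one does. For $1\ll k\ll\sqrt T$, it minimizes $V_{f_x}(\theta)$ instead. This quantity ignores $\pi_x$, and it is unchanged when $f_x$ is multiplied by a constant near $\theta$. The classifier then compares the local shapes of the densities and disregards their heights.*

## 3 Pooled classifiers derived from Pólya urn based models

In a Pólya urn, the mixing law is $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_d)$. Let $A=\sum_i\alpha_i$. Applying $L$ to $\prod_i\theta_i^{(\alpha_i-1)/2}$ gives

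$$V_f(\theta)=\frac12\sum_i\frac{(\alpha_i-1)^2}{\theta_i}-\frac12(A-d)(A+d-2),\tag{10}$$

in agreement with the prior-dependent terms of order $k^{-2}$ in [11, Theorem 1].

**Proposition 3.1.** *Consider two equiprobable classes with Dirichlet parameters $(a,b,\alpha_3,\dots,\alpha_d)$ and $(b,a,\alpha_3,\dots,\alpha_d)$, where $0<b<a$ and $a+b<2$.*

*(i) A sequence of orders is consistent if and only if $T/k^2\to0$.*

*(ii) If $\liminf T/k^2\ge1/(2-a-b)$, then $R_{k,T}\to1-R^*$.*

**Proof.** Let $s=\log(\theta_1/\theta_2)$ and $\tau=T/k^2$. The two densities have the same normalizing constant, so $\log(f_1/f_2)=(a-b)s$. Given $\theta$, the optimal decision is class 1 exactly when $s>0$. By (3), (9), and (10),

$$\log\frac{q_{k,T}(1)}{q_{k,T}(2)}=(a-b)\Big[s-\tau(2-a-b)\frac{\sinh s}{\theta_1+\theta_2}\Big]+o_P(1+\tau).\tag{11}$$

If $\tau\to0$, this has the sign of $s\neq0$ with probability tending to one, and dominated convergence gives consistency. If $\tau\ge c>0$ along a subsequence, the sign is asymptotically reversed for all $|s|$ above a constant. This set of $\theta$ has positive probability, which proves (i).

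For (ii), we use $\theta_1+\theta_2\le1$ and $|\sinh s|>|s|$ for $s\ne0$. For every such $\theta$, the bracket in (11) eventually has the sign of $-s$, with modulus at least $c(\theta)(1+\tau)$ for some $c(\theta)>0$. Thus $\phi_{k,T}$ selects the less probable class with probability tending to one, and $R_{k,T}\to E[\max_xp(x|\theta)]=1-R^*$. □

Taking $d=2$ and $a=1-b$ gives (2).

**Example 3.1.** *Let $d=2$ and $l_j=\log\frac{j+a}{j+b}$. If the next letter occurs $j$ times in its window, it adds $l_j$ to $\log[q_{k,T}(1)/q_{k,T}(2)]$ when it is letter 1, and $-l_j$ when it is letter 2. For fixed $k=0,1,2$, the law of large numbers shows that this logarithm divided by $T$ tends respectively to*

$$(\theta_1-\theta_2)\,l_0,\qquad(\theta_1-\theta_2)\,l_1,\qquad(\theta_1-\theta_2)\big[l_2-\theta_1\theta_2(l_0-2l_1+l_2)\big].$$

*Thus Naive Bayes and the Pooled MC are asymptotically optimal. The reversal begins with the Pooled MC2, around $\theta_1=1/2$, whenever $l_0>2l_1+3l_2$. This holds for $(a,b)=(0.9,0.1)$.*

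## 4 Pooled classifiers derived from general exchangeable models

We now determine the order needed for whole families of models. For $\beta\in[0,\infty]$, let $\mathcal M_\beta$ be the family of exchangeable models whose mixing laws have densities that are positive and locally $C^\beta$ on $\Theta^\circ$. For non-integer $\beta$, this is meant in the Hölder sense. The results are gathered in Table 1.

| Family | Necessary and sufficient condition |
|---|---|
| All exchangeable models, or $\mathcal M_0$ | $T=O(k)$ |
| $\mathcal M_\beta$, with $0<\beta<2$ and $\beta\ne1$ | $T=o(k^{1+\beta/2})$ |
| $\mathcal M_1$ | $T=O(k^{3/2})$ |
| $\mathcal M_\beta$, with $2\le\beta\le\infty$ | $T=o(k^2)$ |

TABLE 1: Condition for a sequence of orders to be consistent for every model of a family

We begin with arbitrary mixing laws. They may be singular or charge the boundary of $\Theta$, so Proposition 2.1 does not apply.

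**Proposition 4.1.** *A sequence of orders with $T=O(k)$ is consistent for every exchangeable model.*

**Proof.** We first show that the conditional mutual information $i_k=I(x;y_{k+1}|y_{1:k})$ satisfies

$$k\,i_k\to0.\tag{12}$$

Write $E_k$ for the expectation given $y_{1:k}$, and set

$$r_x=p(x|\theta),\quad\bar r_x=E_kr_x,\quad\bar\theta=E_k\theta,\quad J_{xi}=E_k[r_x\theta_i],\quad K_{xi}=\bar r_x\bar\theta_i.$$

Then $i_k=E\sum_{x,i}[J_{xi}\log(J_{xi}/K_{xi})-J_{xi}+K_{xi}]$. Terms with $K_{xi}=0$ vanish, and the others satisfy $J_{xi}/K_{xi}\le1/\bar r_x$. For $M\ge1$ and $0\le t\le M$, separating the cases $t\le2$ and $t\ge2$ gives

$$t\log t-t+1\le6\log(eM)\frac{(t-1)^2}{t+1}.$$

Since $J_{xi}-K_{xi}=E_k[(r_x-\bar r_x)(\theta_i-\bar\theta_i)]$, the Cauchy–Schwarz inequality yields

$$(J_{xi}-K_{xi})^2\le E_k\Big[|r_x-\bar r_x|\big(\theta_i^{1/2}-\bar\theta_i^{1/2}\big)^2\Big]\;E_k\big[2(r_x+\bar r_x)(\theta_i+\bar\theta_i)\big].$$

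The last factor is $2(J_{xi}+3K_{xi})\le6(J_{xi}+K_{xi})$. Put $D(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$ and $X_x=|r_x-\bar r_x|\log(e/\bar r_x)$, with $X_x=0$ when $\bar r_x=0$. We have obtained

$$i_k\le36\sum_xE[X_xD(\theta,\bar\theta)]\le36\,\|D(\theta,\bar\theta)\|_2\sum_x\|X_x\|_2.\tag{13}$$

On the one hand, using $|r_x-\bar r_x|^3\le r_x+\bar r_x$ and martingale convergence,

$$E[X_x^2]\le\big(E|r_x-\bar r_x|\big)^{1/2}\big(2E[\bar r_x\log^4(e/\bar r_x)]\big)^{1/2}\to0.$$

On the other hand, a binomial variable $B$ of mean $\lambda>0$ satisfies

$$E(\sqrt B-\sqrt\lambda)^4\le\min\Big(E(B-\lambda)^2,\frac{E(B-\lambda)^4}{\lambda^2}\Big)\le\min\Big(\lambda,3+\frac1\lambda\Big)\le4.$$

So the empirical frequencies $\hat\theta$ of $y_{1:k}$ satisfy $\|D(\theta,\hat\theta)\|_2\le2d/k$. By convexity, $D(\bar\theta,\hat\theta)\le E_kD(\theta,\hat\theta)$. As $\sqrt D$ is a distance, $\|D(\theta,\bar\theta)\|_2\le8d/k$. With (13), this proves (12).

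Now let $P$ be the law of $y_{1:T}$, and let $Q(y)=p(y_{1:k})\prod_tp(y_{t+1}|w_t)$ be its Markov approximation. Consider two laws of $(x,y_{1:T})$:

$$Q'=Q(y)\,q_{k,T}(x),\qquad Q''=Q(y)\,p(x|y_{1:k}).$$

The first is the Pooled MC of Remark 2.1, under which each $(x,w_t,y_{t+1})$ has its true law. Hence $\mathrm{KL}(Q'\|Q'')=(T-k)i_k\to0$. By Pinsker's inequality, $q_{k,T}(x)-p(x|y_{1:k})\to0$ in $Q$-probability.

It remains to pass from $Q$ to $P$. Writing $H$ for entropy, the chain rule gives

$$\mathrm{KL}(P\|Q)\le(T-k)\big[H(y_{k+1}|y_{1:k})-H(y_{k+1}|\theta)\big]\le(T-k)\log\frac{k+d}{k+1}=O(1).$$

The second inequality is the classical bound for Laplace's predictor $(n_i+1)/(k+d)$. It follows from Jensen's inequality and $E[\theta_i/(n_i+1)\,|\,\theta]\le1/(k+1)$.

For any event $\mathcal E$, we have $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$. The convergence therefore also holds in $P$-probability. Thus $q_{k,T}(x)\to p(x|\theta)$ in probability for each $x$, which gives $R_{k,T}\to R^*$. □

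The next result completes Table 1 and shows that failure, when it occurs, can be almost total.

**Proposition 4.2.** *Let $\beta\in[0,\infty]$, and let a sequence of orders be given.*

*(i) If it satisfies the condition of Table 1 for $\mathcal M_\beta$, it is consistent for every model of $\mathcal M_\beta$.*

*(ii) Otherwise, for every $\varepsilon>0$, some model of $\mathcal M_\beta$ satisfies $R^*\le\varepsilon$ and $\limsup_TR_{k,T}\ge1-\varepsilon$.*

**Proof of (i).** The case $\beta=0$ follows from Proposition 4.1. In the other cases, by (3) and dominated convergence, it suffices to show that $S(f)\to\log f(\theta)$ in probability for each $\theta\in\Theta^\circ$.

For $\beta\ge2$, this is Corollary 2.1. For $0<\beta<2$, take $\eta=k^{-\beta/2}$, with $\gamma=0$ if $\beta<1$ and $\gamma=\nabla f(\theta)/f(\theta)$ otherwise. Then (5) holds with $|\chi(z)|\le C|z|^\beta$, and $T/k^2\to0$. If $\beta\ne1$, then $T\eta/k\to0$. If $\beta=1$, then $T\eta/k$ is bounded and $\chi\to0$ locally uniformly. In both cases, (6) gives the result.

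**Proof of (ii).** We start from well separated classes, and add to each density small ripples that are strongly convex at most points. We may assume $\varepsilon<1/4$, and it suffices to prove the result with $4\varepsilon$ in place of $\varepsilon$.

*The scale.* As the condition fails, we can pass to a subsequence on which $T\eta/k\ge c>0$, with the following choice of $\eta$:

- For $\beta\ge2$, take $\eta=1/k$.
- For non-integer $\beta<2$, take $\eta=k^{-\beta/2}$.
- For $\beta\in\{0,1\}$, take a subsequence with $T/k^{1+\beta/2}\to\infty$, and $\eta=\max(k/T,k^{-3/4})$. Then $\eta k^{\beta/2}\to0$.

In the last two cases, $\eta\to0$ and $k\eta\to\infty$.

*The densities.* Let $\pi_x=1/N$. Choose open intervals $I_x$ with disjoint closures in $(0,1)$, and put $A_x=\{u\in\Theta^\circ:u_1\in I_x\}$. Let $\nu>0$ be a lower bound for $t(1-t)$ on these intervals.

Choose densities $h_x$, positive and $C^\infty$ on the closed simplex, that give mass at least $1-\varepsilon$ to $A_x$. Choose smooth functions $\sigma_x:\Theta\to[0,1]$, equal to $1$ on $A_x$ and to $0$ on the other $A_{x'}$. For a function $\omega$ with $|\omega|\le\varepsilon$, define

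$$f_x(u)=c_x\,h_x(u)\,[1+\sigma_x(u)\,\omega(u_1)],$$

where $c_x$ normalizes. Then $f_x\le2h_x$, so $\mu_x(A_x)\ge1-2\varepsilon$ and $R^*\le2\varepsilon$. There is a constant $B$, independent of $\omega$, that bounds all $|\log(f_x/f_{x'})|$ and all $|V_{h_x}-V_{h_{x'}}|$. Fix $M$ such that

$$\nu M/2>B+B/c.\tag{14}$$

*The ripple.* Let $\Psi$ be smooth and 1-periodic, with $\Psi''=2M$ on $[0,1-\varepsilon]$. Put $\psi(s)=K^2\Psi(s/K)$ and $\mathcal J=K(\mathbb Z+[0,1-\varepsilon])$. As $\Psi''$ is Lipschitz, we can fix $K$ so large that

$$E[\psi''(s+\zeta)]\ge M\tag{15}$$

for all $s\in\mathcal J$ and all centered Gaussian $\zeta$ of variance in $[0,1/2]$. We will also use Fejér's lemma: if $\theta_1$ has a fixed density, then $P(\lambda\theta_1\notin\mathcal J)\to\varepsilon$ as $\lambda\to\infty$.

*The case $\beta\ge2$.* Take $\omega(t)=\lambda^{-2}\psi(\lambda t)$, which is $C^\infty$. As $\lambda\to\infty$, both $\omega$ and $\omega'$ tend uniformly to $0$. Hence, uniformly on $A_x$,

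$$V_{f_x}=V_{h_x}+\theta_1(1-\theta_1)\psi''(\lambda\theta_1)+o(1),$$

while $V_{f_{x'}}=V_{h_{x'}}$ there for $x'\ne x$.

Fix $\lambda$ large. By (14) and (15), $V_{f_x}-V_{f_{x'}}>B/c$ whenever $\theta\in A_x$ and $\lambda\theta_1\in\mathcal J$. For such $\theta$, Corollary 2.1 shows that class $x$ is rejected with probability tending to one along the subsequence. By Fejér's lemma for $h_x$ and the bound $f_x\le\frac53h_x$, these $\theta$ have $\mu_x$-mass at least $1-4\varepsilon$. This settles the case.

*The case $\beta<2$.* We use a lacunary series of Weierstrass type,

$$\omega(t)=\sum_j\eta_j\,\psi\big(\sqrt{k_j}\,t\big),$$

where $(k_j,T_j,\eta_j)$ runs through a further subsequence. Put $D_j=1+\sum_{i<j}k_i\eta_i$. Since $\eta\to0$ and $k\eta\to\infty$, we can take the subsequence so sparse that

$$|\omega|\le\varepsilon,\qquad k_{j+1}\ge4k_j,\qquad\sum_{i>j}\eta_i=o(\eta_j),\qquad D_j^2=o(k_j\eta_j).$$

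For $\beta\in\{0,1\}$, we also require $\sum_j\eta_jk_j^{\beta/2}<\infty$, so that $\omega\in C^\beta$. For non-integer $\beta$ with fractional part $\beta_0$, an increment of $\omega^{(\lfloor\beta\rfloor)}$ over a distance $h$ is at most a constant times

$$\sum_jk_j^{-\beta_0/2}\min\big(1,h\sqrt{k_j}\big)=O(h^{\beta_0}).$$

Thus the model belongs to $\mathcal M_\beta$ in every case.

Fix $\theta\in A_x$, and write $k=k_j$, $T=T_j$, $\eta=\eta_j$, and $s=\sqrt k\,\theta_1$. Near $\theta$, the density $f_x$ has three parts. The first consists of $c_xh_x$ and the terms $i<j$, and has $C^2$ norm $O(D_j)$. The second is the term $j$. The third consists of the terms $i>j$, and is uniformly $o(\eta)$. Applying Taylor's formula to the first part, we obtain (5) with $|\gamma|=O(D_j)$ and

$$\chi(z)=\frac{\psi(s+z_1)-\psi(s)}{1+\omega(\theta_1)}+o(1)(1+|z|^2).$$

The translates of $\psi$ form a compact set for the uniform norm, so (4) holds uniformly over them. Hence

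$$G_k(\chi)=\frac{\theta_1(1-\theta_1)\,E[\psi''(s+\xi_1)]}{1+\omega(\theta_1)}+o(1),$$

where $\xi_1$ has variance $2\theta_1(1-\theta_1)\le1/2$.

The terms of (6) containing $\gamma$ are $O(TD_j^2/k^2)=o(T\eta/k)$. For $x'\ne x$, the density $f_{x'}$ is smooth near $\theta$, so (9) gives $S(f_{x'})=\log f_{x'}(\theta)+o_P(T\eta/k)$. By (15), along the indices $j$ for which $s\in\mathcal J$,

$$\log\frac{q_{k,T}(x)}{q_{k,T}(x')}\le B-\frac{T\eta}k\Big(\frac{\nu M}2+o_P(1)\Big).$$

By (14), it follows that for each $\theta\in A_x$,

$$1_{[\sqrt{k_j}\theta_1\in\mathcal J]}\;P(\phi_{k_j,T_j}=x\,|\,\theta)\to0.$$

Dominated convergence and Fejér's lemma for $\mu_x$ give $\liminf_jR_{k_j,T_j}\ge1-3\varepsilon$. □

**Remark 4.1.** *The windows do contain enough information: the first factor $p(x|y_{1:k})$ of (1) is consistent on its own for every $k\to\infty$. For positive $C^2$ densities, (9) also gives a correction. When $2k<T$, the term $V_f$ cancels in $q_{2k,T}^{4/3}\,q_{k,T}^{-1/3}$. Maximizing this product is still exact for positive Pooled MCs of order $k$, and it is consistent when $T=O(k^2)$, including at $k=\lfloor\sqrt T\rfloor$ in (2).*

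## 5 Low and High Order Classifiers in NLP

This section relates the results to the rich features that motivate the discriminative form (1). Suppose that $y_t$ is a topic, and that one observes a word or an embedding drawn independently from a law $\nu_{y_t}$ common to all classes. If $\nu_1,\dots,\nu_d$ are mutually singular, they cancel from every posterior. All our results then hold unchanged, with $d$ the number of topics, whatever the vocabulary size or the embedding dimension.

Table 2 gives the limiting errors for two topics and $(a,b)=(0.9,0.1)$. They are obtained by integrating the Beta densities over the decision regions of Section 3.

| Order | Limiting error |
|---|---|
| Naive Bayes ($k=0$) | 7.7% |
| Pooled MC ($k=1$) | 7.7% |
| Pooled MC2 ($k=2$) | 8.5% |
| $k\to\infty$ with $k\le\sqrt T$ | **92.3%** |
| $k/\sqrt T\to\infty$ | 7.7% |

TABLE 2: Limiting errors as $T\to\infty$ for two Pólya urns with $R^*\approx7.7\%$

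These values are limits, and they may be approached slowly. The expansion requires each topic to occur many times in a window, and in this example $P(\theta_2\le1/k\,|\,x=1)$ is of order $k^{-0.1}$. The results also concern factors that are true local posteriors. Factors trained end to end, as in [2], need not have that meaning and are not covered.

## 6 Conclusion and perspectives

We asked whether raising the order of a Pooled MC leads to the Bayesian classifier. For exchangeable texts with smooth positive mixing densities, this is guaranteed exactly when the order grows faster than $\sqrt T$. When it grows more slowly, the limiting rule minimizes $L\sqrt{f_x}/\sqrt{f_x}$, and this can be the exact opposite of the Bayesian rule. Rougher mixing laws require larger orders, up to a fixed fraction of the text.

Two extensions remain open. The first is to allow overlapping topics, or an alphabet growing with $k$. The second is to study the other family of [1], the Hidden Markov Chains of increasing order, where the Markov approximation bears on the labels.
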